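# Flexible Coordinate Descent without Bounded Level Sets: The Exact Rate at Every Sampling Fraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Flexible Coordinate Descent method (FCD) of Fountoulakis and Tappenden minimizes a convex composite function by updating $\tau$ of its $N$ coordinates at a time, using a freely chosen model matrix. The known bounds for the convex case depend on the radius of the initial level set, and say nothing when that radius is infinite. We prove expected and high probability bounds that need only the initial error and the initial distance to a solution. They apply to the unmodified method, with inexact subproblems and line search. When the subproblems are solved exactly and the model matrices are large enough to guarantee unit steps, we determine the worst-case error after $K$ iterations up to a constant factor. It is $(1+K\tau/N)^{-\gamma}$, with an explicit exponent that depends on $\tau/N$. Random sampling therefore changes the order of convergence as well as the time scale.

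## 1 Introduction

We consider the problem
$$
\min_{x\in\mathbf R^N}F(x):=f(x)+\Psi(x), \tag{1}
$$
where $f$ is smooth and convex, and $\Psi(x)=\sum_i\Psi_i(x^i)$ with each $\Psi_i:\mathbf R\to\mathbf R$ convex.

An iteration of FCD [4] samples $\tau$ coordinates, approximately minimizes a quadratic model in them, and backtracks along the resulting direction. The model matrix may be any symmetric matrix with eigenvalues in a fixed interval $[\lambda,\Lambda]$. Successive matrices need not be related.

The main result for convex problems [4, Section 6.1] is that
$$
K=O\Big(\frac N\tau\,\frac{\max\{\mathcal R^2(x_0),\,F(x_0)-F^*\}}{\epsilon}\Big(1+\ln\frac1\rho\Big)\Big)
$$
iterations give accuracy $\epsilon$ with probability $1-\rho$. Here $\mathcal R(x_0)$ is the radius of the initial level set, which is assumed finite. It can be infinite even when $x_0$ is close to a solution.

We remove this assumption. With the radius replaced by the initial distance, the error decays like a power of $pK$, where $p=\tau/N$. For exact subproblems and guaranteed unit steps, and with $L$ the Lipschitz constant of $\nabla f$, we show that the optimal exponent is
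$$
\gamma_p=\sqrt{(1-p)\gamma_0^2+p\,\gamma_1^2},\qquad
\gamma_0=\frac{L+\sqrt{(2\lambda-L)(2\Lambda-L)}}{\lambda+\Lambda},\qquad
\gamma_1=\frac{2\sqrt{\lambda\Lambda}}{\lambda+\Lambda}. \tag{2}
$$
For example, if $L=\lambda$ and $\Lambda=5\lambda$, then $\gamma_p=\sqrt{4+p}/3$. Our interest is in the randomized case $p<1$, where both $p$ and $L$ enter the exponent.

### 1.1 Literature review

The bounds of Nesterov [12] and of Richtárik and Takáč [14] for randomized coordinate descent use the level set radius. Lu and Xiao [10] and Tappenden, Takáč and Richtárik [16] replace it by the initial distance. Their arguments track the distance to a solution in the metric of the model, and so need that metric to be fixed.

The closest successor of [4] is the work of Lee and Wright [8]. For a fixed block partition, they allow arbitrary variable metrics, non-uniform sampling and a more convenient inexactness test, and they weaken the dependence on $F(x_0)-F^*$. They still assume that the initial level set lies within a bounded distance of the solution set. Among methods that use submatrices of a Hessian or of a Hessian bound, the analysis in [13] assumes strong convexity, and that in [6] assumes a bounded level set.

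For deterministic variable metric methods, level set assumptions are avoided in [1, 3, 15] by imposing summability conditions on the metrics. FCD imposes no such condition. Knyazev and Lashuk [7] study worst-case variable preconditioning for positive definite linear systems. Vernimmen and Glineur [17] bound the gradient norm under the related model of relative gradient errors.

We know of no earlier complexity bound for randomized block methods with arbitrary bounded metrics on general convex problems that avoids a level set or growth assumption.

### 1.2 Contributions

1. **No level set assumption.** Under the remaining hypotheses of [4], FCD has expected error $O((1+pK)^{-\gamma})$ for an explicit $\gamma>0$ (Theorem 6). The bound holds against a comparison point, so a minimizer need not exist.

2. **High probability complexity.** Theorem 7 gives $K=O\big(\frac N\tau\,\epsilon^{-1/\gamma}\ln^3\frac2\rho\big)$. When the level set is bounded, the same theorem also gives the bound of [4], up to constants.

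3. **The exact rate.** For exact subproblems and guaranteed unit steps, Theorems 8 and 10 give upper and lower bounds of order $(1+pK)^{-\gamma_p}$ at every sampling fraction. The constants do not depend on $p$, $K$ or $N$. The upper bound covers every separable $\Psi$, and the lower bound already holds for $\Psi=0$.

### 1.3 Paper outline

Sections 2 and 3 fix notation and state the method. Section 4 analyzes one step, and Section 5 contains the technical results. The upper bounds are in Section 6 and the lower bound is in Section 7. Section 8 compares the results with earlier ones and describes their limits.

## 2 Preliminaries

**Notation.** The norm is Euclidean, and $\|t\|_H^2=\langle t,Ht\rangle$. For $S\subseteq\{1,\dots,N\}$, let $\mathbf R^S$ be the space of vectors supported on $S$, and let $v^S$ be the projection of $v$ onto it. Put $\nabla_Sf=(\nabla f)^S$, $\Psi_S=\sum_{i\in S}\Psi_i$ and
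$$
\ell(x;v):=\langle\nabla f(x),v\rangle+\Psi(x+v)-\Psi(x).
$$
This function is convex and separable in $v$, and $\ell(x;0)=0$.

**Sampling.** If $S$ is uniform among the sets of size $\tau$, then for fixed $x$ and $v$,
$$
\mathbf E\|v^S\|^2=p\|v\|^2,\qquad \mathbf E\,\ell(x;v^S)=p\,\ell(x;v)\le p\,(F(x+v)-F(x)). \tag{3}
$$
If $d$ is a random vector supported on $S$, the Cauchy–Schwarz inequality in each coordinate gives
$$
\|\mathbf Ed\|^2\le p\,\mathbf E\|d\|^2. \tag{4}
$$

**Distances.** When the solution set $X_*$ is nonempty, $x_*$ denotes the solution nearest to $x_0$, and
$$
\xi_k:=F(x_k)-F^*,\qquad r_0:=\|x_0-x_*\|,\qquad \mathcal R:=\sup\{\operatorname{dist}(y,X_*):F(y)\le F(x_0)\}.
$$
The quantity $\mathcal R$ is the radius used in [8]. It is at most the radius $\mathcal R(x_0)$ of [4], and may be infinite.

**Two standard facts.** If $f$ is convex and $\nabla f$ is $L$-Lipschitz, then [11, Theorem 2.1.5]
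$$
f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\tfrac1{2L}\|\nabla f(y)-\nabla f(x)\|^2. \tag{5}
$$
Ville's inequality states that a nonnegative supermartingale started at $1$ ever exceeds $1/\rho$ with probability at most $\rho$.

## 3 The Algorithm

Given $x$, $S$ and a positive definite $H$ on $\mathbf R^S$, define for $t\in\mathbf R^S$
$$
Q(t):=\ell(x;t)+\tfrac12\|t\|_H^2,\qquad
g_S(t):=x^S+t-\operatorname{prox}_{\Psi_S}\big(x^S+t-\nabla_Sf(x)-Ht\big).
$$
By Moreau's decomposition, $g_S$ is the stationarity residual used in [4].

**Algorithm 1 (FCD [4]).** Choose $x_0$, $\theta\in(0,1)$ and $\eta\in[0,1)$. For $k=0,1,\dots$:

1. Draw $S=S_k$ uniformly among the sets of size $\tau$, independently of the past. Choose $H=H_k$, and form $Q$ and $g_S$ at $x_k$.
2. If $g_S(0)=0$, set $t=0$. Otherwise find $t\in\mathbf R^S$ with
$$
Q(t)<0,\qquad \operatorname{dist}\big(g_S(t),\partial Q(t)\big)^2+\|g_S(t)\|^2\le\eta^2\|g_S(0)\|^2. \tag{6}
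$$
3. Take the largest $\alpha\in\{1,\frac12,\frac14,\dots\}$ with $F(x_k)-F(x_k+\alpha t)\ge-\theta\,\ell(x_k;\alpha t)$.
4. Set $d_k=\alpha t$ and $x_{k+1}=x_k+d_k$.

In [4], a draw with $g_S(0)=0$ is repeated and not counted. Since $F$ never increases, our upper bounds also hold with that count.

The choices of $H_k$ and $t$ may depend on $S_k$ and on the whole past. We write $\mathbf E_k$ for expectation given everything before the draw of $S_k$, and put $D_k:=F(x_k)-F(x_{k+1})$. The first two assumptions below hold throughout. The third is used only where stated.

**Assumption A.** $\|\nabla_Sf(x+t)-\nabla_Sf(x)\|\le L\|t\|$ for all $x$, all $S$ of size $\tau$ and all $t\in\mathbf R^S$, where $L>0$.

**Assumption B.** Each $H_k$ is symmetric, with $0\prec\lambda I\preceq H_k\preceq\Lambda I$.

**Assumption C.** $\eta=0$ and $L\le2(1-\theta)\lambda$.

For $\theta\le\frac12$, Assumption C covers exact solves with any $\lambda\ge L$. Under this assumption we put $A:=(\lambda+\Lambda)/2$ and $b_p:=A\gamma_p$, so that
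$$
b_0=\tfrac L2+\sqrt{(\lambda-\tfrac L2)(\Lambda-\tfrac L2)},\qquad b_p^2=(1-p)b_0^2+p\lambda\Lambda .
$$
Squaring $b_0-L/2$ gives
$$
\lambda\Lambda-b_0^2=L(A-b_0),\qquad b_p^2-b_0^2=pL(A-b_0). \tag{7}
$$
If $\lambda<\Lambda$, then $L/2<b_0<b_p\le\sqrt{\lambda\Lambda}<A$.

The inequality $Q(t)\le0$ implies $\|t\|\le2\operatorname{dist}(0,\partial F(x_k))/\lambda$. By induction, each $x_k$ lies in a deterministic bounded set that depends on $k$. All expectations of iterate quantities below are therefore finite.

## 4 Step size and decrease of $F$

Define
$$
\sigma=\frac{\eta\sqrt{2(\Lambda+1/\lambda)}}{1-\eta},\qquad
\omega=\max\Big\{\frac12,\,1-\frac\sigma{\sqrt\lambda}\Big\},\qquad
\bar\alpha=\begin{cases}1&\text{if }L\le2\omega(1-\theta)\lambda,\\ \omega(1-\theta)\lambda/L&\text{otherwise,}\end{cases}
$$
$$
c_1=\frac{1+2\sigma/\sqrt\lambda}{\theta\bar\alpha},\qquad c_2=\frac2{\theta\lambda},\qquad c_3=\frac{2(\sqrt\Lambda+\sigma)^2}{\theta\bar\alpha}.
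$$
The first lemma attaches to each step a vector $h_k$ that plays the role of the block gradient. Its residual and step size estimates follow the pattern of [2, 4].

**Lemma 1.** Every step has $\alpha\ge\bar\alpha$. There is $h_k\in\mathbf R^{S_k}$ such that
$$
\|d_k\|^2\le c_2D_k,\qquad \|h_k\|^2\le c_3D_k, \tag{8}
$$
and, for every $v$ determined before the draw of $S_k$,
$$
\mathbf E_k\langle h_k,v\rangle-c_1\mathbf E_kD_k\le p\,\ell(x_k;v)\le p\,(F(x_k+v)-F(x_k)). \tag{9}
$$

*Proof.* We drop the index $k$. By (3), for (9) it suffices to prove $\langle h,v\rangle\le\ell(x;v^S)+c_1D$ for each $S$. If $g_S(0)=0$, then $0$ minimizes $\ell(x;\cdot)$ on $\mathbf R^S$, and $h=0$ works. Suppose instead that (6) holds.

The proximal map acts on each coordinate as a nondecreasing $1$-Lipschitz function. Each entry of $g_S(t)-g_S(0)$ is therefore a convex combination of the corresponding entries of $t$ and $Ht$. Hence
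$$
(1-\eta)\|g_S(0)\|\le\|g_S(t)-g_S(0)\|\le\big(\|t\|^2+\|Ht\|^2\big)^{1/2}\le\sqrt{\Lambda+1/\lambda}\,\|t\|_H .
$$
Let $u$ be the point of $\partial Q(t)$ nearest to $g_S(t)$. By (6), $\|u\|\le\sqrt2\,\eta\|g_S(0)\|\le\sigma\|t\|_H$.

Set $h=u-Ht$ and $\Delta=-\ell(x;t)$. Then $h$ is a subgradient at $t$ of $\ell(x;\cdot)$ on $\mathbf R^S$, so
$$
\langle h,v\rangle\le\ell(x;v^S)+\Delta+\langle h,t\rangle\quad\text{for all }v. \tag{10}
$$
Taking $v=0$ gives $\Delta\ge-\langle h,t\rangle\ge(1-\sigma/\sqrt\lambda)\|t\|_H^2$. Together with $Q(t)<0$, this yields $\Delta\ge\omega\|t\|_H^2$.

For $\alpha\in(0,1]$, Assumption A and convexity give
$$
F(x)-F(x+\alpha t)\ge-\ell(x;\alpha t)-\tfrac L2\alpha^2\|t\|^2,\qquad -\ell(x;\alpha t)\ge\alpha\Delta\ge\alpha\omega\lambda\|t\|^2 .
$$
Every trial step with $\alpha\le2\omega(1-\theta)\lambda/L$ is thus accepted. So the accepted step has $\alpha\ge\bar\alpha$ and
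$$
D\ge\theta\alpha\Delta\ge\theta\omega\alpha\|t\|_H^2. \tag{11}
$$
Since $\omega\ge\frac12$ and $\|h\|\le(\sqrt\Lambda+\sigma)\|t\|_H$, we obtain (8). Finally, $\Delta+\langle h,t\rangle\le\Delta+\sigma\lambda^{-1/2}\|t\|_H^2\le c_1D$, and (10) completes the proof. ∎

We call a pair $a\ge0$, $b>0$ *admissible* if every step satisfies
$$
\|h_k+b\,d_k\|^2\le4ab\,D_k. \tag{12}
$$
Its *exponent* is $\gamma:=1/(1+2a)$.

**Lemma 2.**

(i) With $\bar\Lambda=\Lambda/\bar\alpha$, the following pair is always admissible:
$$
b=\sqrt{\lambda\bar\Lambda},\qquad a=\frac{\big(\sqrt{\bar\Lambda}-\sqrt\lambda+\sigma/\sqrt{\bar\alpha}\big)^2}{4\theta\omega b}.
$$

(ii) Under Assumption C, every step has $\alpha=1$ and
$$
\|h_k+b_0d_k\|^2\le2(A-b_0)\big(-\ell(x_k;d_k)-\tfrac L2\|d_k\|^2\big)\le2(A-b_0)D_k. \tag{13}
$$
Thus $b=b_0$, $a=(A-b_0)/(2b_0)$ is admissible, with exponent $\gamma_0$.

*Proof.* (i) The matrix $\tilde H=H/\alpha$ has spectrum in $[\lambda,\bar\Lambda]$, and $h+bd=u+(bI-\tilde H)d$. For $s$ in this interval, $|b-s|\le(\sqrt{\bar\Lambda}-\sqrt\lambda)\sqrt s$. Also $\|u\|\le\sigma\bar\alpha^{-1/2}\|d\|_{\tilde H}$. By (11), $\|d\|_{\tilde H}^2=\alpha\|t\|_H^2\le D/(\theta\omega)$. The triangle inequality gives (12).

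(ii) Here $\bar\alpha=1$ and $h=-Hd$, so $\langle h+\lambda d,h+\Lambda d\rangle\le0$. By (7),
$$
\|h+b_0d\|^2=\langle h+\lambda d,h+\Lambda d\rangle+2(A-b_0)\big(-\langle h,d\rangle-\tfrac L2\|d\|^2\big).
$$
Now use $-\langle h,d\rangle\le\Delta$ and $D\ge\Delta-\frac L2\|d\|^2$. ∎

## 5 Technical results

In this section $X_*$ is nonempty, $\xi_0>0$, and $z_k:=x_k-x_*$.

### 5.1 Growth of the distance

The iterates can move away from $x_*$, but only in exchange for a decrease in $F$.

**Lemma 3.** Let $(a,b)$ be admissible, and put $B=c_2+2c_1/b$ and $c_4=2\sqrt B+2\sqrt{a/b}$. With probability at least $1-\rho$,
$$
\xi_k^a\,\|z_k\|\le\xi_0^a\Big(r_0+2c_4\sqrt{\xi_0}\,\big(1+\ln\tfrac1\rho\big)\Big)\quad\text{for all }k .
$$

*Proof.* Let $W_k=(\|z_k\|^2+B\xi_k)^{1/2}$, and suppose $\xi_k>0$. By (8) and concavity of the square root,
$$
W_{k+1}\le W_k+\frac{b\langle z_k,d_k\rangle-c_1D_k}{bW_k}.
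$$
Define
$$
Y_k=\min\Big\{\frac{abW_k^2D_k}{\xi_k},\ 2W_k\sqrt{abD_k}\Big\},\qquad X_k=\frac{b\langle z_k,d_k\rangle-c_1D_k-Y_k}{bW_k}.
$$
Then $W_{k+1}\le(1+aD_k/\xi_k)W_k+X_k$. If $\xi_k=0$, the iterates no longer move, and we set $X_k=0$.

Whichever term attains the minimum in $Y_k$, (12) gives
$$
\langle z_k,h_k+bd_k\rangle\le2\|z_k^{S_k}\|\sqrt{abD_k}\le\frac{\xi_k}{W_k^2}\|z_k^{S_k}\|^2+Y_k .
$$
The first term on the right has conditional mean at most $p\xi_k$. Adding (9) with $v=-z_k$ shows that $\mathbf E_kX_k\le0$. Moreover $|X_k|\le c_4\sqrt{D_k}$, by (8) and $W_k^2\ge BD_k$.

Since $(1+as)(1-s)^a\le1$ for $s\in[0,1]$,
$$
\xi_{k+1}^aW_{k+1}\le\xi_k^aW_k+\xi_k^aX_k+(\xi_k^a-\xi_{k+1}^a)\,c_4\sqrt{\xi_0}. \tag{14}
$$
Put $\tilde X_k=\xi_k^aX_k/(2c_4\xi_0^{a+1/2})$. As $\sum_kD_k\le\xi_0$, we have $\sum_k\tilde X_k^2\le\frac14$. Hence $\prod_{j<k}(1+\tilde X_j)$ is a nonnegative supermartingale.

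Apply Ville's inequality, and use $\ln(1+s)\ge s-s^2$ for $|s|\le\frac12$. With probability at least $1-\rho$, all partial sums of the $\tilde X_k$ are at most $\frac14+\ln\frac1\rho$. Summing (14) and using $W_0\le r_0+\frac12c_4\sqrt{\xi_0}$ proves the claim. ∎

### 5.2 Looking ahead along the run

In this subsection, Assumption C holds, $\lambda<\Lambda$, and $\nabla f$ is $L$-Lipschitz on $\mathbf R^N$. We write
$$
b=b_0,\qquad c=b_p,\qquad \beta=c-b .
$$
The letter $C$ denotes constants that depend only on $\lambda,\Lambda,L,\theta$. By (7), $\beta(b+c)=pL(A-b)$, so $0<\beta\le Cp$.

The last inequality in (13) charges curvature $L$ to the whole step. Over a long run, however, only the fluctuation of the steps about their drift can keep meeting curvature. To separate the two, we average the future of the run. This is a stochastic counterpart of the anticausal multipliers of Zames and Falb [18]; see [9] for the use of multipliers in optimization.

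Fix a horizon $n$ and a number $s_0\ge16$. Put
$$
s_k=s_0+pk,\qquad q_k=s_k^{-1/2},\qquad \pi_{kl}=\prod_{j=k}^l(1+pq_j)^{-1}.
$$
For $k\le n$, let $\iota\in\{k,\dots,n\}$ be independent of the run, with $\mathbf P(\iota>l)=\pi_{kl}$ for $k\le l<n$. Define
$$
v_k=\mathbf E_k[x_\iota-x_k],\qquad \hat D_k=\mathbf E_k[F(x_k)-F(x_\iota)],\qquad G_k=-\mathbf E_k\,\ell(x_k;x_\iota-x_k).
$$
These quantities are determined before $S_k$ is drawn, and vanish at $k=n$.

We have $v_k=\sum_{l=k}^{n-1}\pi_{kl}\mathbf E_kd_l$. The expected changes in $F$ and in $\Psi$ have the same expansion. With $\delta_k=\nabla f(x_{k+1})-\nabla f(x_k)$, it follows that for $k<n$,
$$
\begin{aligned}
(1+pq_k)v_k&=\mathbf E_k[d_k+v_{k+1}],\\
(1+pq_k)\hat D_k&=\mathbf E_k[D_k+\hat D_{k+1}],\\
(1+pq_k)G_k&=\mathbf E_k[-\ell(x_k;d_k)+G_{k+1}+\langle\delta_k,v_{k+1}\rangle].
\end{aligned} \tag{15}
$$
Error terms will be measured by $e_k:=\mathbf E[D_k+pq_k\hat D_k]$.

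**Lemma 4.** For $k<n$:

(i) $0\le\hat D_k\le\min\{\xi_k,G_k\}$ and $\mathbf E_k\langle h_k,v_k\rangle\le c_1\mathbf E_kD_k-pG_k$.

(ii) $q_k\|v_k\|^2\le2c_2\hat D_k$.

(iii) $pq_k\,\mathbf E\big[\hat D_k+G_k+q_k\|v_k\|^2\big]\le Ce_k$ and $\sum_{l=k}^{n-1}e_l\le2\,\mathbf E\xi_k$.

*Proof.* (i) The first claim follows from monotonicity of the method and convexity of $f$. Jensen's inequality gives $\ell(x_k;v_k)\le-G_k$, so the second follows from (9).

(ii) The numbers $T_k=p\sum_{l=k}^{n-1}\pi_{kl}$ satisfy $T_n=0$ and $(1+pq_k)T_k=p+T_{k+1}$. Since
$$
p+2\sqrt{s_{k+1}}\le2p+2\sqrt{s_k}=(1+pq_k)\,2\sqrt{s_k},
$$
backward induction gives $T_k\le2/q_k$. By Cauchy–Schwarz, (4) and (8),
$$
\|v_k\|^2\le\frac{T_k}p\sum_l\pi_{kl}\,\mathbf E_k\|\mathbf E_ld_l\|^2\le T_kc_2\hat D_k .
$$

(iii) By (i), (4) and (8),
$$
pq_kG_k\le q_k\|v_k\|\sqrt{pc_3\mathbf E_kD_k}+c_1\mathbf E_kD_k\le pq_k^2\|v_k\|^2+(c_1+c_3)\mathbf E_kD_k .
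$$
With (ii), this gives the first bound. Summing the second line of (15) gives $\sum_{l\ge k}pq_l\mathbf E\hat D_l\le\sum_{l\ge k}\mathbf ED_l\le\mathbf E\xi_k$, and hence the second. ∎

The next lemma lowers the coefficient $2(A-b)$ in (13) to $2(A-c)$, at the cost of telescoping terms and a small error.

**Lemma 5.** Let $\hat h_k=h_k+bd_k+\beta q_kv_k^{S_k}$ and $\Theta_k=\frac{b+c}LG_k-\frac c2\|v_k\|^2$. For $k<n$,
$$
\mathbf E\|\hat h_k\|^2\le\mathbf E\Big[2(A-c)D_k+2\beta(\hat D_k-\hat D_{k+1})+2\beta q_k(\Theta_k-\Theta_{k+1})-\tfrac{c\beta q_k}2\|v_{k+1}-v_k\|^2\Big]+Cq_ke_k .
$$

*Proof.* We drop the index $k$ and write $+$ for $k+1$. By (5) and Young's inequality,
$$
-\ell(x;d)-D=f(x_+)-f(x)-\langle\nabla f(x),d\rangle\le\langle\delta,d\rangle-\tfrac1{2L}\|\delta\|^2\le\tfrac L2\|d-pqv\|^2+pq\langle\delta,v\rangle .
$$
Insert this in the first inequality of (13), and use $pL(A-b)=\beta(b+c)$:
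$$
\|h+bd\|^2\le2(A-b)D+\beta(b+c)q\Big(\tfrac2L\langle\delta,v\rangle-2\langle d,v\rangle+pq\|v\|^2\Big).
$$
Expanding $\|\hat h\|^2$, and using (3) and $b+c+\beta=2c$, we obtain
$$
\mathbf E_k\|\hat h\|^2\le2(A-b)\mathbf E_kD+2\beta q\,\mathbf E_k\Big[\langle h,v\rangle+\tfrac{b+c}L\langle\delta,v\rangle+c\langle v,pqv-d\rangle\Big]. \tag{16}
$$
We bound the three terms in the bracket. By Lemma 4(i) and the second line of (15),
$$
q\,\mathbf E_k\langle h,v\rangle\le c_1q\,\mathbf E_kD-pq\hat D=\mathbf E_k\big[c_1qD-D+\hat D-\hat D_+\big].
$$
By the third line of (15), together with $\ell(x;d)\le0$ and $\|\delta\|\le L\|d\|$,
$$
\mathbf E_k\langle\delta,v\rangle\le\mathbf E_k\big[G-G_++pqG+L\|d\|\,\|v_+-v\|\big].
$$
By the first line of (15),
$$
\mathbf E_k\langle v,pqv-d\rangle=\mathbf E_k\langle v,v_+-v\rangle=\tfrac12\mathbf E_k\big[\|v_+\|^2-\|v\|^2-\|v_+-v\|^2\big].
$$
Substitute these into (16), and use
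$$
(b+c)\|d\|\,\|v_+-v\|\le4c\|d\|^2+\tfrac c4\|v_+-v\|^2 .
$$
The terms not displayed in the statement are at most $Cq(D+\|d\|^2+pqG)$. By (8) and Lemma 4(iii), their expectation is at most $Cq_ke_k$. ∎

## 6 Iteration complexity results

### 6.1 Inexact FCD in the convex case

In this subsection, $(a,b)$ is any admissible pair and $\gamma$ is its exponent. By Lemma 2, such a pair always exists, and under Assumption C we may take $\gamma=\gamma_0$.

**Theorem 6.** Let Assumptions A and B hold, and put $c_5=c_1+bc_2/2+1/\gamma$. For every $u$ with $F(u)\le F(x_0)$ and every $K\ge0$,
$$
\mathbf EF(x_K)-F(u)\le\Big(\frac b{2c_5}\|x_0-u\|^2+2\big(F(x_0)-F(u)\big)\Big)\Big(1+\frac{pK}{\gamma c_5}\Big)^{-\gamma}.
$$

*Proof.* Let $Z_k=\frac b2\mathbf E\|x_k-u\|^2$ and $m_k=\mathbf EF(x_k)-F(u)$. We may assume $m_K>0$, so that $m_k>0$ for all $k\le K$. For $z=x_k-u$ and any $s>0$, (12) gives
$$
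\tfrac b2\big(\|z+d_k\|^2-\|z\|^2\big)\le\tfrac{ab}s\|z^{S_k}\|^2+sD_k-\langle h_k,z\rangle+\tfrac b2\|d_k\|^2 .
$$
Taking expectations and using (3), (8) and (9),
$$
Z_{k+1}+(s+c_5)m_{k+1}\le\Big(1+\frac{2ap}s\Big)Z_k+(s+c_5-p)m_k .
$$
In this proof, let $s_k=c_5+pk/\gamma$ and $V_k=Z_k+(s_k+c_5)m_k$, and take $s=s_{k+1}$. Then $s_{k+1}-p=s_k+2ap$ and $s_{k+1}\le s_k+c_5$. Therefore
$$
\frac{V_{k+1}}{V_k}\le1+\frac{2ap}{s_{k+1}}=1+(1-\gamma)\Big(1-\frac{s_k}{s_{k+1}}\Big)\le\Big(\frac{s_{k+1}}{s_k}\Big)^{1-\gamma}.
$$
Hence $s_Km_K\le V_K\le(s_K/c_5)^{1-\gamma}V_0$, which is the claim. ∎

In particular, if $F$ is bounded below, then $F(x_k)\to\inf F$ almost surely, whether or not the infimum is attained.

**Theorem 7.** Let Assumptions A and B hold, and let $X_*\neq\emptyset$. Choose $0<\epsilon<\xi_0$ and $\rho\in(0,1)$, and put
$$
R=\min\Big\{\mathcal R,\ \Big(\frac{\xi_0}\epsilon\Big)^a\Big(r_0+2c_4\sqrt{\xi_0}\,\big(1+\ln\tfrac2\rho\big)\Big)\Big\}.
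$$
Then $\mathbf P(F(x_K)-F^*\le\epsilon)\ge1-\rho$ whenever
$$
K\ge\Big\lceil\frac{6N}\tau\Big(\frac{c_3R^2}\epsilon+c_1\Big(1+\ln\frac{\xi_0}\epsilon\Big)\Big)\Big\rceil\,\Big\lceil\ln\frac2\rho\Big\rceil .
$$

*Proof.* Let $T$ be the first $k$ with $\xi_k\le\epsilon$ or $\operatorname{dist}(x_k,X_*)>R$. For $k<T$, let $v$ be the vector from $x_k$ to its nearest solution. By (9), (8), (3) and Young's inequality,
$$
p\xi_k\le\mathbf E_k\big[\|h_k\|\,\|v^{S_k}\|+c_1D_k\big]\le\frac{p\xi_k}2+\Big(\frac{c_3R^2}{2\xi_k}+c_1\Big)\mathbf E_kD_k .
$$
Thus $\mathbf E_kD_k\ge p\xi_k^2/(c_3R^2+2c_1\xi_k)$.

Let $\varphi$ be a function on $[0,\xi_0]$ with $\varphi'(\xi)=-c_3R^2/m^2-2c_1/m$, where $m=\max\{\xi,\epsilon\}$. It is convex and decreasing, so $\mathbf E_k\varphi(\xi_{k+1})\ge\varphi(\xi_k)+p$ for $k<T$. Its range has length at most
$$
\Phi=2c_3R^2/\epsilon+2c_1\big(1+\ln(\xi_0/\epsilon)\big).
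$$
Consequently $\mathbf E_k\max\{T-k,0\}\le\Phi/p$ for every $k$.

We now use the restarting argument of [14]. By Markov's inequality, the conditional probability that $T$ is not reached in $\lceil3\Phi/p\rceil$ further iterations is at most $1/3$. Hence $\mathbf P(T>K)\le\rho/2$.

By Lemma 3, with probability at least $1-\rho/2$, every iterate with $\xi_k>\epsilon$ is within distance $R$ of $X_*$. On that event, $T\le K$ implies $\xi_K\le\xi_T\le\epsilon$. ∎

### 6.2 The sharp rate for unit steps

**Theorem 8.** Let Assumptions B and C hold with $\lambda<\Lambda$. Let $\nabla f$ be $L$-Lipschitz on $\mathbf R^N$, and let $X_*\ne\emptyset$. Then, for all $N$, $\tau$ and $K$,
$$
\mathbf EF(x_K)-F^*\le C\,(r_0^2+\xi_0)\,(1+pK)^{-\gamma_p},
$$
where $\gamma_p$ is given by (2) and $C$ depends only on $\lambda,\Lambda,L,\theta$.

*Proof.* We use the notation of Section 5.2, and write $\gamma=\gamma_p=c/A$. Note that $1-\gamma\ge1-\gamma_1>0$. The number $s_0\ge16$ will be fixed at the end, and until then no constant $C$ depends on it. Let
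$$
M=\max_{0\le k\le K}s_k^{\gamma-1}\,\mathbf E\Big[\frac c2\|z_k\|^2+\frac{s_k}\gamma\xi_k\Big].
$$
Take as the horizon $n$ an index that attains this maximum. For $k\le n$, set
$$
Z_k=\mathbf E\Big[\frac b2\|z_k\|^2+\frac\beta2\|z_k+v_k\|^2\Big],\qquad V_k=Z_k+\frac{s_k}\gamma\mathbf E\xi_k,\qquad U_k=s_k^{\gamma-1}V_k .
$$
Since $v_n=0$, we have $U_n=M$. Lemma 4 gives $\|v_k\|^2\le2c_2s_k^{1/2}\xi_k$. Hence $U_k\le CM$ for all $k\le n$, and $U_0\le C(r_0^2+s_0\xi_0)$.

*One step.* By (15), the increment of $z_k+v_k$ has conditional mean $pq_kv_k$. Using (8), (9) and Lemma 4(iii),
$$
\begin{aligned}
Z_{k+1}-Z_k&=\mathbf E\Big[\langle z_k,\hat h_k-h_k\rangle+\tfrac b2\|d_k\|^2+\beta pq_k\|v_k\|^2+\tfrac\beta2\|d_k+v_{k+1}-v_k\|^2\Big]\\
&\le\mathbf E\Big[\langle z_k,\hat h_k\rangle-p\xi_k+\beta\|v_{k+1}-v_k\|^2\Big]+Cs_k^{1/2}e_k .
\end{aligned}
$$
As $\hat h_k$ is supported on $S_k$, Young's inequality and (3) give
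$$
\mathbf E\langle z_k,\hat h_k\rangle\le\frac{(1-\gamma)p}{s_k}\cdot\frac c2\mathbf E\|z_k\|^2+\frac{s_k}{2(1-\gamma)c}\mathbf E\|\hat h_k\|^2 .
$$
For the first term we use
$$
\tfrac c2\mathbf E\|z_k\|^2\le Z_k+\beta\,\mathbf E\big[\|z_k\|\|v_k\|\big]\le(1+Cq_k)Z_k+Cq_k^{-1}\mathbf E\|v_k\|^2 .
$$
Here $ps_k^{-1}q_k^{-1}\mathbf E\|v_k\|^2\le Cs_k^{1/2}e_k$, by Lemma 4(iii).

For the second term we use Lemma 5. Since $A-c=(1-\gamma)c/\gamma$, the coefficient of $\mathbf ED_k$ becomes $s_k/\gamma$. The total coefficient of $\mathbf E\|v_{k+1}-v_k\|^2$ is $\beta\big(1-\frac{\sqrt{s_k}}{4(1-\gamma)}\big)\le0$, so that term can be dropped.

Finally, $s_{k+1}\xi_{k+1}+s_kD_k\le(s_k+p)\xi_k$. Collecting terms,
$$
\begin{aligned}
V_{k+1}\le{}&\Big(1+\frac{(1-\gamma)p}{s_k}+\frac{Cp}{s_k^{3/2}}\Big)V_k+Cs_k^{1/2}e_k\\
&+\frac{\beta s_k}{(1-\gamma)c}\,\mathbf E\big[\hat D_k-\hat D_{k+1}+q_k(\Theta_k-\Theta_{k+1})\big].
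\end{aligned}
$$
Multiply by $s_{k+1}^{\gamma-1}$, and note that $(1+s)^{\gamma-1}(1+(1-\gamma)s)\le1+Cs^2$ for $s\in[0,1]$. With $w_k=s_ks_{k+1}^{\gamma-1}$, we get
$$
\begin{aligned}
U_{k+1}-U_k\le{}&Cps_k^{-3/2}M+Cs_k^{\gamma-1/2}e_k\\
&+\frac{\beta w_k}{(1-\gamma)c}\,\mathbf E\big[\hat D_k-\hat D_{k+1}+q_k(\Theta_k-\Theta_{k+1})\big].
\end{aligned} \tag{17}
$$

*Summation.* Sum (17) over $k<n$, and sum its last term by parts. The mean value theorem and Lemma 4(iii) give
$$
|w_k-w_{k-1}|\le Cps_k^{\gamma-1},\qquad |w_kq_k-w_{k-1}q_{k-1}|\le Cps_k^{\gamma-1}q_k,\qquad p\,\mathbf E\big[\hat D_k+q_k|\Theta_k|\big]\le Cs_k^{1/2}e_k .
$$
Each interior term is therefore at most $Cs_k^{\gamma-1/2}e_k$. The boundary term at $n$ vanishes. The one at $0$ is at most $Cs_0^{3/2}\xi_0$, because $\beta\le Cp$. Thus
$$
M\le C\big(r_0^2+s_0^{3/2}\xi_0\big)+CM\sum_{k<n}ps_k^{-3/2}+C\sum_{k<n}s_k^{\gamma-1/2}e_k .
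$$
The first sum is at most $3s_0^{-1/2}$. For the second, Lemma 4(iii) gives $\sum_{l\ge k}e_l\le2Ms_k^{-\gamma}$. The indices with $2^js_0\le s_k<2^{j+1}s_0$ therefore contribute at most $CM(2^js_0)^{-1/2}$. Summing over $j$,
$$
M\le C\big(r_0^2+s_0^{3/2}\xi_0\big)+Cs_0^{-1/2}M .
$$
Fix $s_0$ so that the last coefficient is at most $\frac12$. The theorem follows from $\mathbf E\xi_K\le Ms_K^{-\gamma}$. ∎

## 7 A matching lower bound for smooth functions

Fix $0<\lambda<\Lambda$ and $0<L\le2(1-\theta)\lambda$. We keep the notation $b=b_0$, $c=b_p$ and $\gamma=\gamma_p$. Constants, including those in $O(\cdot)$, depend only on $\lambda,\Lambda,L$. They can be taken uniform in $p$ because $\gamma\in[\gamma_0,\gamma_1]\subset(0,1)$.

We first construct a slow deterministic trajectory. For $p<1$, its directions need not be obtainable from matrices satisfying Assumption B. We then show that sampling noise allows FCD to follow it on average. Smoothing a maximum of linear functions, as we do in the first step, is a standard device in lower bounds; see for instance [5].

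**Lemma 9.** For every $p\in(0,1]$ and $K\ge0$, there are a dimension $J$, a convex function $\phi:\mathbf R^J\to[0,\infty)$ with $L$-Lipschitz gradient and $\phi(0)=0$, and points $y_0,\dots,y_{K+1}$ with the following properties. Writing $g_k=\nabla\phi(y_k)$ and $w_k=(y_{k+1}-y_k)/p$ for $k\le K$:

(i) $\|g_k\|^2+2A\langle g_k,w_k\rangle+c^2\|w_k\|^2<0$.

(ii) $\|w_k\|$ is nonincreasing in $k$.

(iii) $\|y_0\|+\|w_0\|\le C$ and $\phi(y_K)\ge C^{-1}(1+pK)^{-\gamma}$.

*Proof.* Put $\mu=(1-\gamma)/2$ and $\nu=(1+\gamma)/2$. For $l\in\mathbf R$, let $\psi(l)\in L^2(\mathbf R)$ be the function $u\mapsto\exp(-\mu\nu(u-l)^2)$, scaled to have unit norm. Then
$$
\langle\psi(l),\psi(l')\rangle=\exp\big(-\mu\nu(l-l')^2/2\big).
$$
Differentiating gives $\langle\psi,\psi'\rangle=\langle\psi',\psi''\rangle=0$ and $\|\psi'\|^2=-\langle\psi,\psi''\rangle=\mu\nu$.

For $s>0$, define
$$
X(s)=s^\mu\psi,\qquad g(s)=cs^{-\nu}(\mu\psi-\psi'),
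$$
with $\psi$ and its derivatives evaluated at $\ln s$. Then $\dot X=s^{-\nu}(\mu\psi+\psi')$ and $\dot g=cs^{-\nu-1}(\psi'-\mu\nu\psi-\psi'')$. Hence
$$
\begin{gathered}
\|\dot X\|^2=\mu s^{-2\nu},\qquad \|g\|^2=c^2\mu s^{-2\nu},\qquad \langle g,\dot X\rangle=-c\gamma\mu s^{-2\nu},\\
\langle g,\dot g\rangle=-c^2\mu\nu s^{-2\nu-1},\qquad \langle\dot X,\dot g\rangle=c\mu\nu s^{-2\nu-1}.
\end{gathered} \tag{18}
$$
For $j\le3$, the $j$th derivatives of $X$ and $g$ have norms $O(s^{\mu-j})$ and $O(s^{-\nu-j})$. For $s,r>0$ and $l=\ln(s/r)$,
$$
\langle g(s),X(r)\rangle=c\mu r^{-\gamma}(1+\nu l)e^{-\nu l}e^{-\mu\nu l^2/2}\le c\mu r^{-\gamma}=\langle g(r),X(r)\rangle. \tag{19}
$$

Let $\zeta\ge\max\{1,1/L\}$. Put $Y=X+\zeta g$ and $w(s)=(Y(s+p)-Y(s))/p$. For $s\ge\zeta^2$, Taylor's theorem gives
$$
w=\dot X+\zeta\dot g+O(s^{-\nu-1}),\qquad \dot w=\ddot X+O(\zeta s^{-\nu-2}),
$$
with constants independent of $\zeta$. By (18) and $A=c/\gamma$, the quadratic form in (i) vanishes at $(g,\dot X)$. Expanding about this point,
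$$
\begin{aligned}
\|g\|^2+2A\langle g,w\rangle+c^2\|w\|^2&=s^{-2\nu-1}\big(-2\zeta c^3\mu\nu(1/\gamma-1)+O(1)\big),\\
\tfrac{d}{ds}\|w\|^2&=s^{-2\nu-1}\big(-2\mu\nu+O(1/\zeta)\big).
\end{aligned}
$$
Fix a constant $\zeta$ so large that both expressions are negative for all $s\ge\zeta^2$.

Set $s_k=\zeta^2+pk$ and $y_k=Y(s_k)$. Identify the span of the vectors $X(s_k)$ and $g(s_k)$, $k\le K+1$, with $\mathbf R^J$. On this space define
$$
\phi_0(y)=\max\Big\{0,\ \max_{k\le K}\langle g(s_k),y\rangle\Big\},\qquad \phi(y)=\min_u\Big\{\phi_0(u)+\frac1{2\zeta}\|u-y\|^2\Big\}.
$$
The Moreau envelope $\phi$ is convex and nonnegative, vanishes at $0$, and has a $(1/\zeta)$-Lipschitz gradient.

By (19), $g(s_k)\in\partial\phi_0(X(s_k))$. The minimum defining $\phi(y_k)$ is therefore attained at $X(s_k)$. It follows that $\nabla\phi(y_k)=g(s_k)$ and $\phi(y_k)\ge c\mu s_k^{-\gamma}$. Since $w_k=w(s_k)$, all three properties hold. ∎

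**Theorem 10.** There is $c_*>0$, depending only on $\lambda,\Lambda,L$, with the following property. Let $p\in(0,1]$ be rational, let $K\ge0$, and let $\rho\in(0,1)$. Then there are integers $N$ and $\tau=pN$, a convex $f$ with $L$-Lipschitz gradient and a minimizer, a nonoptimal $x_0$, and a rule for $H_k$ satisfying Assumption B, such that FCD with $\Psi=0$ and $\eta=0$ satisfies
$$
\mathbf P\Big(F(x_K)-F^*\ge c_*(r_0^2+\xi_0)(1+pK)^{-\gamma_p}\Big)\ge1-\rho .
$$

*Proof.* Take the objects of Lemma 9. Let $n$ be even with $pn$ an integer, and put $N=nJ$. Write $x=(x^{(1)},\dots,x^{(n)})$ with $x^{(j)}\in\mathbf R^J$, and let $\bar x$ be the average of these parts. For $y\in\mathbf R^J$, let $\mathbf y=(y,\dots,y)$. Define
$$
f(x)=n\phi(\bar x)+\frac L2\sum_{j=1}^n\|x^{(j)}-\bar x\|^2 .
$$
The two terms depend on the projections of $x$ onto complementary orthogonal subspaces, and each has an $L$-Lipschitz gradient. So $f$ is convex, $\nabla f$ is $L$-Lipschitz, and $\min f=f(0)=0$.

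Put $\chi=L/b\in(0,2)$ and $m_0=(1-p)\|w_0\|^2/(\chi(2-\chi))$. Choose $u\in\mathbf R^J$ with $\|u\|^2=m_0$, and set $x_0^{(j)}=y_0+(-1)^ju$.

*An auxiliary process.* Let $\tilde x_0=x_0$, and define
$$
\varepsilon_k=\tilde x_k-\mathbf y_k,\qquad t_k=(\mathbf w_k-\chi\varepsilon_k)^{S_k},\qquad \tilde x_{k+1}=\tilde x_k+t_k .
$$
Then $\varepsilon_{k+1}$ equals $(1-\chi)\varepsilon_k+(1-p)\mathbf w_k$ on $S_k$, and $\varepsilon_k-p\mathbf w_k$ elsewhere. In particular, for $k\le K$ the entries of $\varepsilon_k$ are bounded independently of $n$.

All limits below are in probability, as $n\to\infty$ with $p$, $K$ and $J$ fixed. For a vector $v$ determined before the draw, $\sum_{i\in S_k}v^i$ has conditional mean $p\sum_iv^i$ and conditional variance at most $\tau\max_i|v^i|^2$. So, if the entries of $v$ are bounded independently of $n$,
$$
\frac1n\sum_{i\in S_k}v^i-\frac pn\sum_{i=1}^Nv^i\to0. \tag{20}
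$$
Apply (20) to the entries of $\varepsilon_{k+1}$ and to their squares. Induction on $k$ gives $\bar\varepsilon_k\to0$ and $\|\varepsilon_k\|^2/n\to m_k$, where
$$
m_{k+1}=\big(1-p\chi(2-\chi)\big)m_k+p(1-p)\|w_k\|^2 .
$$
The cross terms vanish in the limit because $\langle\varepsilon_k,\mathbf w_k\rangle/n=\langle\bar\varepsilon_k,w_k\rangle$. By Lemma 9(ii) and a second induction,
$$
m_k\ge\frac{(1-p)\|w_k\|^2}{\chi(2-\chi)}. \tag{21}
$$

*The process is a run of FCD.* Since $\bar\varepsilon_k\to0$, the entries of $\nabla f(\tilde x_k)-\mathbf g_k-L\varepsilon_k$ tend to zero uniformly. Let $h_k=\nabla_{S_k}f(\tilde x_k)$. By (20),
$$
\frac1{pn}\langle h_k+\lambda t_k,\,h_k+\Lambda t_k\rangle\to\langle g_k+\lambda w_k,\,g_k+\Lambda w_k\rangle+\chi^2(b-\lambda)(b-\Lambda)m_k .
$$
By (7), $(b-\lambda)(b-\Lambda)=-(2b-L)(A-b)<0$. By (21), the last term is therefore at most
$$
-(1-p)L(A-b)\|w_k\|^2=(c^2-\lambda\Lambda)\|w_k\|^2 .
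$$
The limit is thus at most the expression in Lemma 9(i), which is negative. With probability tending to one, we then have
$$
\|h_k+At_k\|<\tfrac{\Lambda-\lambda}2\,\|t_k\|\quad\text{for all }k<K. \tag{22}
$$

When the inequality in (22) holds at step $k$, we realize $t_k$ by a reflection; compare the description of preconditioned directions in [7]. Put $\kappa=\|h_k+At_k\|/\|t_k\|$. Choose $P$, a Householder reflection of $\mathbf R^{S_k}$ or the identity, with $\kappa Pt_k=-(h_k+At_k)$. Then $H_k=AI+\kappa P$ has spectrum in $[\lambda,\Lambda]$, and $H_kt_k=-h_k$. When the inequality fails, take $H_k=\Lambda I$. This rule uses only $S_0,\dots,S_k$.

By Lemma 2(ii), unit steps are accepted. Hence $x_k=\tilde x_k$ for all $k\le K$ on the event (22).

*The final error.* With probability tending to one, $f(x_K)\ge n\phi(\bar x_K)\ge\frac n2\phi(y_K)$. On the other hand,
$$
r_0^2+\xi_0\le(1+\tfrac L2)\|x_0\|^2=(1+\tfrac L2)\,n\,(\|y_0\|^2+m_0)\le Cn .
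$$
Lemma 9(iii) gives the result for all sufficiently large $n$. ∎

## 8 Discussion/Comparison

### 8.1 Comparison of complexity results

The table lists bounds for general convex problems. For methods with a fixed block partition, $p$ is the fraction of blocks updated per iteration.

| Result | Model matrices | Distance in the bound | Error after $K$ iterations |
|---|---|---|---|
| [10, 16] | fixed | $r_0$ | $O(1/(pK))$ |
| [4] | arbitrary, bounded | $\mathcal R(x_0)$ | $O(1/(pK))$ |
| [8] | arbitrary, bounded | $\mathcal R$ | $O(1/(pK))$ |
| Theorem 7 | arbitrary, bounded | $\mathcal R$ | $O(1/(pK))$ |
| Theorems 6, 7 | arbitrary, bounded | $r_0$ | $O((pK)^{-\gamma})$ |
| Theorems 8, 10 | as above, with Assumption C | $r_0$ | $\Theta((1+pK)^{-\gamma_p})$ |

Theorem 10 shows that $\mathcal R(x_0)$ cannot simply be replaced by $r_0$ in the bound of [4], however close $\Lambda>\lambda$ is to $\lambda$. Since $\gamma_p\to\gamma_0$ as $p\to0$, it also shows that, under Assumption C, the exponent $\gamma_0$ in Theorems 6 and 7 is the best one valid for all $N$ and $\tau$.

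The earlier bounds depend on the block size through the factor $N/\tau$ and through constants. In the setting of Theorem 8, the worst-case number of passes over the coordinates is of order $\epsilon^{-1/\gamma_p}$. Larger blocks therefore reduce the number of passes by a power of $\epsilon$.

### 8.2 Scope

Theorem 6 applies to unregularized logistic regression on strictly separable data, where no minimizer exists. Taking $u$ to be a separating vector of length $O(\ln(pK))$ gives expected loss $O((pK)^{-\gamma}\ln^2(pK))$ for $pK\ge2$.

Adding a small quadratic term to $F$ restores a complexity of order $r_0^2/\epsilon$, up to a logarithm, by the regularization technique of [12, 14]. That technique changes the objective and needs a target accuracy and an estimate of $r_0$. Our results concern FCD applied to $F$ itself.

We do not claim that the exponent of Lemma 2(i) is optimal when solves are inexact or the line search backtracks. The lower bound chooses the model matrices adversarially, as the hypotheses of [4] allow, and lets $N$ and $\tau$ grow with $K$ at a fixed ratio. It does not determine the rate for a fixed block size such as $\tau=1$, or for a particular rule such as Hessian submatrices.

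## 9 Conclusion

FCD has polynomial iteration complexity on convex composite problems without any assumption on level sets. For exact subproblems and guaranteed unit steps, its worst-case error in terms of the initial error and distance is of order $(1+K\tau/N)^{-\gamma_p}$, with $\gamma_p$ given by (2). When the model matrices may vary, this exponent increases strictly with the fraction of coordinates sampled.

## References

1. S. Bonettini, I. Loris, F. Porta and M. Prato. Variable metric inexact line-search-based methods for nonsmooth optimization. *SIAM J. Optim.* 26, 2016.
2. R. H. Byrd, J. Nocedal and F. Oztoprak. An inexact successive quadratic approximation method for L-1 regularized optimization. *Math. Program.* 157, 2016.
3. P. L. Combettes and B. C. Vũ. Variable metric forward–backward splitting with applications to monotone inclusions in duality. *Optimization* 63, 2014.
4. K. Fountoulakis and R. Tappenden. A flexible coordinate descent method. *Comput. Optim. Appl.* 70, 2018. arXiv:1507.03713.
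5. C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity* 31, 2015.
6. F. Hanzely, N. Doikov, P. Richtárik and Yu. Nesterov. Stochastic subspace cubic Newton method. *ICML*, 2020. arXiv:2002.09526.
7. A. V. Knyazev and I. Lashuk. Steepest descent and conjugate gradient methods with variable preconditioning. *SIAM J. Matrix Anal. Appl.* 29, 2007.
8. C.-p. Lee and S. J. Wright. Inexact variable metric stochastic block-coordinate descent for regularized optimization. *J. Optim. Theory Appl.* 185, 2020. arXiv:1807.09146.
9. L. Lessard, B. Recht and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.* 26, 2016.
10. Z. Lu and L. Xiao. On the complexity analysis of randomized block-coordinate descent methods. *Math. Program.* 152, 2015.
11. Yu. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
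12. Yu. Nesterov. Efficiency of coordinate descent methods on huge-scale optimization problems. *SIAM J. Optim.* 22, 2012.
13. Z. Qu, P. Richtárik, M. Takáč and O. Fercoq. SDNA: Stochastic dual Newton ascent for empirical risk minimization. *ICML*, 2016. arXiv:1502.02268.
14. P. Richtárik and M. Takáč. Iteration complexity of randomized block-coordinate descent methods for minimizing a composite function. *Math. Program.* 144, 2014.
15. S. Salzo. The variable metric forward-backward splitting algorithm under mild differentiability assumptions. *SIAM J. Optim.* 27, 2017. arXiv:1605.00952.
16. R. Tappenden, M. Takáč and P. Richtárik. On the complexity of parallel coordinate descent. *Optim. Methods Softw.* 33, 2018.
17. P. Vernimmen and F. Glineur. Worst-case convergence analysis of relatively inexact gradient descent on smooth convex functions. arXiv:2506.17145, 2025.
18. G. Zames and P. L. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM J. Control* 6, 1968.
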